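\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\rise}{rise}
\DeclareMathOperator{\bp}{bp}

\newenvironment{proofof}[1]
  {\renewcommand{\proofname}{Proof of #1}\begin{proof}}
  {\qed\end{proof}}

\begin{document}
\title{Local Cuts Nearly Convexify Bilevel 0-1 Shortest-Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Cuts for Bilevel 0-1 Shortest-Path Problems}
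\institute{}
\maketitle

\begin{abstract}
We determine how much of the network a valid inequality needs to involve when a leader delays individual arcs and a follower then takes a shortest path.
Pacheco, Carvalho, and Yu traced the gap of the single-level formulation to the convex hull of a leader--potential set, and showed that exact separation over this hull is NP-hard.
We prove that the whole hull is described, up to a factor $1-\eps$ on the potentials, by \emph{local cuts}, each derived from a subnetwork of small diameter.
For delays at most $\Delta$, diameter $O(\Delta/\eps^2)$ suffices on planar networks and on networks excluding a fixed minor, whatever their size.
Arbitrary networks require an additional factor logarithmic in the number of nodes.
Both the order $\Delta/\eps^2$ and the logarithm are necessary.
The proof rests on a rounding that moves no potential by more than $O(\Delta/\eps)$, in any network.
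On planar networks whose delays are at most a constant times the smallest base cost, we obtain a polynomial-size linear program that approximates all root cuts within $1+\eps$, and a polynomial-time approximation scheme for shortest-path interdiction.
The latter problem remains strongly NP-hard on these networks.
\end{abstract}

\section{Introduction}

In a bilevel shortest-path problem, a \emph{leader} changes the arc costs of a network and a \emph{follower} answers with a cheapest route.
We consider problems of the form
\begin{equation}\label{eq:bilevel}
\begin{aligned}
  \min_{\bx,\bm y}\quad & \bm c^{\top}(\bx,\bm y)\\
  \text{s.t.}\quad & \bx\in\mathcal X\subseteq\{0,1\}^{\A},\\
  & \bm y\in\arg\min_{\bm y'\in\mathcal Y}\ \sum_{a\in\A}(\ell_a+d_ax_a)\,y'_a .
\end{aligned}
\end{equation}
The set $\mathcal Y$ contains the incidence vectors of the paths from a root $r$ to a destination $t$.
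Arc $a$ has a \emph{base cost} $\ell_a$, to which the leader adds the \emph{delay} $d_a$ by setting $x_a=1$.
This is the cost structure of shortest-path interdiction~\cite{IW}, and of network pricing~\cite{LMS} with one follower and one toll level per arc.

Dualizing the follower introduces a potential $\theta_v$ for each node.
Pacheco, Carvalho, and Yu~\cite{PCY}, who allow arbitrary affine arc costs, showed that the gap of the resulting formulation disappears once the \emph{leader--potential set} of feasible pairs $(\bx,\bt)$ is convexified and the bilinear optimality constraint is kept.
For the optimal value, the \emph{root cuts} $\theta_r\le\bm\pi^\top\bx+\pi_0$ are enough.
They also found two obstacles: root cuts are NP-hard to separate, and cuts with two potentials do not describe the hull.
Their procedure cuts off any fractional vertex, but it comes with no bound on the gap that remains.
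This leaves open whether some tractable family of cuts comes close to the hull.

We show that cuts from small subnetworks do, although a root cut concerns paths across the entire network.
Cuts obtained by convexifying a small subproblem are a standard tool, and we borrow the name \emph{local cuts} from Applegate et al.~\cite{ABCC}.
Dey et al.\ showed that sparse cuts can approximate a general polytope poorly~\cite{DMW15}, and bounded their strength for packing, covering, and related programs by chromatic parameters of the constraint matrix~\cite{DMW18}.
For binary bilevel programs, V\'asquez et al.~\cite{VLH} derive cuts from a network that encodes the follower's value function.
We know of no earlier $(1-\eps)$-guarantee for a tractable family of cuts for the leader--potential set.

The result has consequences for interdiction.
With fractional decisions, that problem reduces to minimum-cost flow~\cite{FH}.
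With arc deletions, it is NP-hard to approximate within any factor below two~\cite{KBB}, and within any constant under the Unique Games Conjecture~\cite{Lee}.
Pan and Schild~\cite{PS} proved strong NP-hardness of the deletion version on planar digraphs and listed its approximability as open.
Even for bounded delays, the usual planar technique~\cite{Baker} and its extensions to valued constraint satisfaction~\cite{MWZ} do not apply directly.
They need solutions on neighboring pieces to be reconciled within a thin boundary zone.
Here, the potentials on two pieces can disagree by an amount proportional to the diameter of the pieces, and the follower can exploit a single defect in the boundary zone.
Our main technical step removes this disagreement.

\paragraph{Contributions and organization.}
After fixing notation in Section~\ref{sec:setting}, we prove the following, where $\Delta$ bounds the delays.
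\begin{enumerate}[label=(\roman*)]
\item Every point of the leader--potential hull can be rounded so that no potential moves by more than $O(\Delta/\eps)$ and each leader variable grows by a factor of at most $1+\eps$ in expectation (Section~\ref{sec:proximity}).

\item Cuts from subnetworks of diameter $O(\gamma\Delta/\eps^2)$ describe the hull up to a factor $1-\eps$ (Section~\ref{sec:locality}).
The parameter $\gamma$ is $O(1)$ for planar and minor-free networks and $O(\log|\V|)$ in general.
This is our main result.

\item The order $\Delta/\eps^2$ is optimal on planar networks, and logarithmic diameter is necessary on general ones, already for root cuts (Section~\ref{sec:lower}).

\item Local cuts nearly close the integrality gap of budgeted interdiction when the optimum is large compared with $\Delta$ (Section~\ref{sec:gap}).
On planar networks with $\Delta/\min_a\ell_a$ bounded, they give approximate separation of root cuts in polynomial time and, to our knowledge, the first approximation scheme for interdiction (Section~\ref{sec:planar}).
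\end{enumerate}

\section{Problem Setting}\label{sec:setting}

Section~\ref{sec:set} recalls the set to be convexified, and Section~\ref{sec:closure} defines the cuts.

\subsection{Network assumptions and the leader--potential set}\label{sec:set}

The network is a directed graph $(\V,\A)$ in which every node lies on a walk from $r$ to $t\neq r$.
Cycles and parallel arcs are permitted, and $a=(u,v)$ means that $a$ has tail $u$ and head $v$.
Arc costs are $q_a(\bx)=\ell_a+d_ax_a$, with $\ell_a>0$ and $0\le d_a\le\Delta$ for some $\Delta>0$.
We write $\phi(\bx)$ for the cost of a shortest $r\leadsto t$ path.

Several variants fit this form.
An arc with several variables of its own can be subdivided, and a variable that lowers a cost can be complemented.
An undirected edge $uv$ can be replaced by the arcs $(u,p)$, $(v,p)$, $(p,p')$, $(p',u)$, $(p',v)$ on two new nodes, each with a third of the base cost and with the delay on $(p,p')$.
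These operations preserve planarity.

Following~\cite{PCY}, the leader--potential set over the cube is
\[
  \cS=\{(\bx,\bt)\in\{0,1\}^{\A}\times\R^{\V}:\ \theta_u-\theta_v\le q_a(\bx)\ \ \forall a=(u,v)\in\A,\ \ \theta_t=0\},
\]
and $\cP$ is its relaxation with $\bx\in[0,1]^{\A}$.
A budget constraint on the leader is added in Section~\ref{sec:interdiction}.
The concave envelope of $\phi$ over $\{0,1\}^{\A}$ is
\[
  \hat\phi(\bx)=\max\{\theta_r:(\bx,\bt)\in\conv(\cS)\},
\]
and it equals the smallest right-hand side of a root cut at $\bx$~\cite[Corollary~1 and Lemma~1]{PCY}.

\subsection{The local closure}\label{sec:closure}

Let $\dist$ be the shortest-path metric of the underlying \emph{undirected} graph with lengths $\ell_a$.
Diameters refer to this metric, and $N(v,\rho)$ is the closed ball of radius $\rho$ around $v$.
For $U\subseteq\V$, let $\A[U]$ be the set of arcs with both ends in $U$, and let
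\[
  \cS_U=\{(\bx,\bt)\in\{0,1\}^{\A[U]}\times\R^{U}:\ \theta_u-\theta_v\le q_a(\bx)\ \ \forall a=(u,v)\in\A[U]\}.
\]
An \emph{$R$-local cut} is a linear inequality valid for some $\cS_U$ with $U$ of diameter at most $R$.
The \emph{local closure} $\cL_R$ consists of the points of $\cP$ that satisfy all $R$-local cuts, so $\conv(\cS)\subseteq\cL_R\subseteq\cP$.
Each $\cS_U$ is a finite union of polyhedra with the same recession cone, and hence $\conv(\cS_U)$ is a polyhedron.
A point of $\cP$ therefore lies in $\cL_R$ exactly when its restriction to every such $U$ lies in $\conv(\cS_U)$.

\begin{example}
Join $2n$ pairs of parallel arcs in series, with costs $1+2x_a$ and $2$ in each pair.
A leader who may delay $n$ arcs achieves the value $3n$, whereas $\cP$ allows $\theta_r=4n$ by putting $x_a=1/2$ in each pair.
The relative gap does not shrink with $n$.
It is closed by the local cuts $\theta_u-\theta_v\le1+x_a$.
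\end{example}

The geometry of the network enters through one standard quantity.
We call $\gamma$ a \emph{padding parameter} if, for every $\rho>0$, there is a random partition of $\V$ into sets of diameter at most $\gamma\rho$ such that each ball $N(v,\rho)$ lies within one part with probability at least $1/2$.
One can take $\gamma=O(\log|\V|)$ for every network~\cite{Bartal}, $\gamma=O(1)$ for planar networks~\cite{KPR} and for metrics of bounded doubling dimension~\cite{GKL}, and $\gamma=O(\log h)$ for networks without a $K_h$ minor~\cite{CF}.

\section{Strength of Local Cuts}\label{sec:strength}

A point of $\cL_R$ provides a convex decomposition on each small subnetwork.
Overlapping decompositions have the same mean, but they need have nothing else in common.
Section~\ref{sec:proximity} replaces each decomposition by one whose potentials stay close to that mean.
Section~\ref{sec:locality} joins the results into one solution, and Section~\ref{sec:lower} shows that the loss has the right order.

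\subsection{Proximity of node potentials}\label{sec:proximity}

We combine $m$ potential vectors by applying one function $F:\R^m\to\R$ at every node.
Call $F$ a \emph{selection function} if it is continuous and, on each bounded set, there are finitely many functions $\bz\mapsto z_j+\text{const}$ such that $F$ agrees at every point with one of them.
Minima and maxima are examples, and compositions of selection functions are selection functions.
Such an $F$ is piecewise linear along every segment, so it is nondecreasing and satisfies $F(\bz+s\bm1)=F(\bz)+s$.
Along an arc, the combined potential copies one of the $m$ solutions unless $F$ passes a \emph{breakpoint}, that is, a change of slope.
We therefore want $F$ to be close to a weighted average and to have few breakpoints.

\begin{definition}\label{def:selector}
Let $\bm\mu\in\R^m$ have positive entries summing to one.
A \emph{$(K,\omega)$-selector} for $\bm\mu$ is a random selection function $F$ such that, for all $\bz\in\R^m$, $\bm\chi\in\{0,1\}^m$, and $\delta>0$,
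\begin{enumerate}[label=(\alph*)]
\item $F(\bz)-\bm\mu^\top\bz$ lies in $[-K,K]$ and is distributed symmetrically about zero;
\item the expected number of breakpoints of $s\mapsto F(\bz+s\bm\chi)$ in $(0,\delta)$ is at most $\omega\delta\,\bm\mu^\top\bm\chi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:selector}
For every $m$, every $\bm\mu$, and every $K>0$, there is a $(K,180/K)$-selector for $\bm\mu$.
\end{lemma}

For $m=2$, one adds a randomly shifted sawtooth to the average.
This is the lamination used to relax scalar variational problems~\cite{ET}.
The content of the lemma is that the product $K\omega$ stays bounded as $m$ grows.
We merge the coordinates in pairs, as in swap rounding~\cite{CVZ}, along a dyadic tree (see also~\cite{Ercan}).
The teeth widen with depth fast enough for the breakpoints to be summable, and slowly enough for the variances to be summable.
A bootstrap then turns bounded variance into a bound that always holds.

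\begin{theorem}\label{thm:proximity}
Let $(\bar\bx,\bar\bt)\in\conv(\cS)$ and $\eps>0$.
There is a random point $(\bm X,\bm\Theta)$ of $\cS$ with
\[
  \E\bm X\le(1+\eps)\bar\bx,\qquad \E\bm\Theta=\bar\bt,\qquad
  \|\bm\Theta-\bar\bt\|_\infty\le 360\,\Delta/\eps\quad\text{always}.
\]
\end{theorem}

Classical proximity bounds compare a linear program with its integer version and grow with the number of variables~\cite{CGST}.
Theorem~\ref{thm:proximity} starts from the hull and gives up a factor $1+\eps$ on $\bx$.
In return, its bound depends neither on the network nor on the base costs.

\subsection{From local hulls to the full hull}\label{sec:locality}

Throughout, $C=36000$; we have not tried to optimize this constant.

\begin{theorem}\label{thm:locality}
Let $\gamma$ be a padding parameter of the network, let $0<\eps<1$, and let $R\ge C\gamma\Delta/\eps^2$.
Then
\[
  (\bar\bx,\bar\bt)\in\cL_R\quad\Longrightarrow\quad\bigl(\bar\bx,(1-\eps)\bar\bt\bigr)\in\conv(\cS).
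\]
\end{theorem}

The proof covers the network by random overlapping clusters, a device familiar from Lipschitz extension~\cite{LN}.
On each cluster, a selector produces potentials within $K=O(\Delta/\eps)$ of $\bar\bt$.
Allowing each arc a slack of order $\eps\ell_a$ lets us pass from one cluster's potentials to another's over a distance $O(K/\eps)$.
The passage is itself made by a selection function, so an arc in an overlap is almost never paid for twice.

The theorem leaves $\bar\bx$ unchanged and applies to all potential coefficients at once.
It also gives an approximate form of the gap-closing theorem of~\cite{PCY}, with local cuts in place of root cuts.

\begin{corollary}\label{cor:cuts}
Under the assumptions of Theorem~\ref{thm:locality}:
\begin{enumerate}[label=(\alph*)]
\item If $\bm\beta^\top\bt\le\bm\pi^\top\bx+\pi_0$ is valid for $\cS$, then $(1-\eps)\bm\beta^\top\bt\le\bm\pi^\top\bx+\pi_0$ is valid for $\cL_R$.
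In particular, $(1-\eps)\theta_r\le\hat\phi(\bx)$ on $\cL_R$.
\item If $(\bar\bx,\bar\bt)\in\cL_R$, $\bar{\bm y}\in\conv(\mathcal Y)$, and $\bm q(\bar\bx)^\top\bar{\bm y}\le\bar\theta_r$, then $(\bar\bx,\bar{\bm y})$ is the mean of a random pair $(\bm X,\bm Y)\in\{0,1\}^{\A}\times\mathcal Y$ with
$(1-\eps)\,\E[\bm q(\bm X)^\top\bm Y]\le\E\phi(\bm X)$.
\end{enumerate}
\end{corollary}

Suppose that $\gamma$, the node degrees, and $\Delta/\min_a\ell_a$ are bounded, as in a planar grid with bounded integer data.
For fixed $\eps$, each set of diameter $R$ then has boundedly many nodes and arcs.
Hence $O(|\V|)$ inequalities in the original variables, each with $O(1)$ nonzero coefficients, approximate the entire hull.

\subsection{Limits of locality}\label{sec:lower}

The next network forces a choice between switching often between two solutions and drifting far from their mean.
A similar competition determines the scale of microstructure in elastic materials~\cite{KM}.

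\begin{example}[A strip with two phases]\label{eg:strip}
Let $n$ be odd, and take nodes $v_0,\dots,v_n$.
The \emph{strip} consists of short arcs $(v_i,v_{i+1})$ of cost $1+2x_a$ and long arcs $(v_i,v_{i+2})$ of cost $2+4x_a$.
For even $i$, add a path of $n+2i$ arcs from $r$ to $v_i$.
For odd $i$, add a path of $3n-2i$ arcs from $v_i$ to $t$.
These paths are internally disjoint, and their arcs have base cost one and no delay.
The network is acyclic and planar: draw $r$, the even nodes, the odd nodes, and $t$ on four horizontal lines.
Let $\bar\bx=\frac12\bm1$, $\bar\theta_r=4n$, $\bar\theta_t=0$, and $\bar\theta_{v_i}=3n-2i$, with potentials interpolated along the paths.
Every arc inequality is then tight.
On the strip, this point is the midpoint of the binary solutions
\begin{equation}\label{eq:phases}
  \bx=\bm0,\ \ \theta_{v_i}=\bar\theta_{v_i}+i
  \qquad\text{and}\qquad
  \bx=\bm1,\ \ \theta_{v_i}=\bar\theta_{v_i}-i .
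\end{equation}
Each switch between them wastes a constant amount of cost, while a long stretch without a switch opens a shortcut through the added paths.
The best compromise loses order $\sqrt n$.
\end{example}

\begin{proposition}\label{prop:lower}
\begin{enumerate}[label=(\alph*)]
\item For all $R\ge\Delta$, there are a planar acyclic network with base costs at least $\Delta/4$ and a point $(\bar\bx,\bar\bt)\in\cL_R$ such that
\[
  \hat\phi(\bar\bx)\le\Bigl(1-\tfrac1{160}\sqrt{\Delta/R}\Bigr)\bar\theta_r .
\]
\item There are arbitrarily large acyclic networks with $\ell_a\in\{1,2\}$ and $\Delta=2$ in which, for some $R=\Omega(\log|\V|)$, the closure $\cL_R$ contains a point with $\hat\phi(\bar\bx)\le\frac{17}{18}\bar\theta_r$.
\end{enumerate}
\end{proposition}

Together with Theorem~\ref{thm:locality}, this shows that the worst relative gap left by $R$-local cuts on planar networks is $\Theta(\sqrt{\Delta/R})$ for $R\ge\Delta$.

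\section{Cut Generation and Interdiction}\label{sec:interdiction}

We now give the leader weights $\bm w\ge\bm0$ and a budget $B\ge0$, and consider
\begin{equation}\label{eq:interdiction}
  \OPT=\max\{\phi(\bx):\ \bx\in\{0,1\}^{\A},\ \bm w^\top\bx\le B\}.
\end{equation}

\subsection{The integrality gap under a budget}\label{sec:gap}

Theorem~\ref{thm:proximity} may exceed the budget slightly.
The excess can be removed by releasing all arcs in one window of potential values.

\begin{lemma}\label{lem:trim}
Given $\bx\in\{0,1\}^{\A}$ and an integer $k\ge1$, one can compute in polynomial time a binary $\bx'\le\bx$ with
$\bm w^\top\bx'\le(1-\frac1k)\bm w^\top\bx$ and $\phi(\bx')\ge(1-\frac1k)\phi(\bx)-\Delta$.
\end{lemma}

\begin{corollary}\label{cor:gap}
Let $k\ge2$ be an integer, let $R\ge C\gamma\Delta k^2$, and let $z_R=\max\{\theta_r:(\bx,\bt)\in\cL_R,\ \bm w^\top\bx\le B\}$.
Then
\[
  (1-2/k)\,z_R-361\,k\Delta\le\OPT\le z_R .
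\]
\end{corollary}

The cuts involve neither $\bm w$ nor $B$, so one family serves all budget constraints.

\subsection{Planar networks}\label{sec:planar}

When $\Delta/\min_a\ell_a$ is bounded, the relevant balls of a planar network have bounded treewidth.
Their hulls can then be handled by compact extended formulations, with no bound on the degrees or on the largest base cost.

\begin{theorem}\label{thm:planar}
Fix an integer $\kappa\ge1$ and $0<\eps<1$.
On planar networks with rational data and $\max_ad_a\le\kappa\min_a\ell_a$, there are deterministic polynomial-time algorithms that
\begin{enumerate}[label=(\alph*)]
\item given a rational $\bar\bx\in[0,1]^{\A}$, find a root cut with $\bm\pi^\top\bar\bx+\pi_0\le(1+\eps)\hat\phi(\bar\bx)$;
\item given $\bm w$ and $B$, find a feasible solution of~\eqref{eq:interdiction} of value at least $(1-\eps)\OPT$.
\end{enumerate}
Both use one linear formulation of size $|\A|^{O(\kappa/\eps^2)}$, up to a factor depending only on $\kappa$ and $\eps$.
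\end{theorem}

For part~(b), the linear program and Theorem~\ref{thm:proximity} locate each potential of a near-optimal solution within an interval of constant length.
Baker's technique~\cite{Baker} then becomes applicable, with overlapping solutions blended in the spirit of~\cite{MWZ}.

The restricted class is still hard, so no fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$.
As in~\cite{PS}, the reduction uses the budget to rule out slack.

\begin{proposition}\label{prop:hard}
Problem~\eqref{eq:interdiction} is strongly NP-hard on planar acyclic networks with $\ell_a=1$ and $d_a\in\{1,3\}$ for all arcs.
\end{proposition}

\section{Conclusions}

When each leader variable acts on one arc, the leader--potential hull is determined up to a factor $1-\eps$ by subnetworks of diameter $O(\gamma\Delta/\eps^2)$.
On planar networks this diameter has the optimal order and does not depend on the size of the instance.
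For bounded delay ratios, it leads to approximate separation of root cuts and to an approximation scheme for interdiction.

Our results do not cover arc deletion, which corresponds to unbounded $\Delta$.
Nor do they cover variables shared by many arcs, as in decision diagrams or problems with several followers.
The constants are far too large to prescribe a diameter in practice, and the strength of very small local cuts remains a question for computation.

\appendix

\section{Deferred Proofs}

\subsection{Construction of selectors}

A \emph{ramp} is a random continuous piecewise linear function $g$ on $[0,\delta]$, with finitely many pieces and slopes in $\{0,1\}$.
Restricting a random selection function to a segment $\bz+s\bm\chi$ with binary $\bm\chi$ gives a ramp.
Let $\rise(g)=\E[g(\delta)-g(0)]$, and let $\bp(g)$ be the expected number of breakpoints in $(0,\delta)$.
We write $\med$ for the median of three numbers.

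\begin{lemma}\label{lem:ramp}
Let $g$ and $h$ be ramps on $[0,\delta]$, with $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item $\Pr[g(\delta)\ne g(0)]\le\rise(g)/\delta+\bp(g)$.
\item Let $\xi$ be uniform on an interval of length $\sigma$ and independent of $(g,h)$.
For any constant $c$, the expected number of $s$ with $g(s)-h(s)+\xi\in c+\sigma\mathbb Z$ is at most $(\rise(g)+\rise(h))/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Without a breakpoint, $g(\delta)-g(0)$ is $0$ or $\delta$.
The value $\delta$ has probability at most $\rise(g)/\delta$, which gives~(a).
For~(b), condition on $(g,h)$.
A piece on which $g-h$ is constant almost surely contains no solution.
A linear piece on which it changes by $\iota\neq0$ contains $|\iota|/\sigma$ solutions in expectation.
The sum of the $|\iota|$ is at most the total increase of $g$ plus that of $h$.
\qed
\end{proof}

\begin{proofof}{Lemma~\ref{lem:selector}}
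If $F$ is a $(K,\omega)$-selector and $\tau>0$, then $\bz\mapsto\tau F(\bz/\tau)$ is a $(\tau K,\omega/\tau)$-selector.
It therefore suffices to construct a $(3,60)$-selector.

\emph{Two inputs.}
Let $0<\lambda<1$ and $\alpha>0$.
Let $T$ be the periodic function that rises from $-\alpha/2$ to $\alpha/2$ with slope $1-\lambda$ and falls back with slope $-\lambda$.
Its period is $\sigma=\alpha/(\lambda(1-\lambda))$, and it rises on a fraction $\lambda$ of the period.
With $\xi$ uniform on $[0,\sigma]$, define the \emph{gate} of weight $\lambda$ and height $\alpha$ by
\[
  \Gamma(z_1,z_2)=\lambda z_1+(1-\lambda)z_2+T(z_1-z_2+\xi).
\]
It equals $z_1+\text{const}$ on each rising piece and $z_2+\text{const}$ on each falling piece, so it is a selection function.
For fixed inputs, its last term is uniform on $[-\alpha/2,\alpha/2]$.

Let the pair of ramps $(g,h)$ be independent of $\xi$, and let $f=\Gamma(g,h)$.
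Then $\rise(f)=\lambda\rise(g)+(1-\lambda)\rise(h)$.
A breakpoint of $f$ is a breakpoint of $g$ at which the argument of $T$ is inside a rising piece, a breakpoint of $h$ at which it is inside a falling piece, or a point at which it is at a corner of $T$.
Given $(g,h)$, each breakpoint of $g$ is of the first kind with probability $\lambda$, and each breakpoint of $h$ is of the second kind with probability $1-\lambda$.
There are two corners per period, so Lemma~\ref{lem:ramp}(b) bounds the expected number of the third kind by
$2\lambda(1-\lambda)(\rise(g)+\rise(h))/\alpha\le2\rise(f)/\alpha$.
Hence
\begin{equation}\label{eq:gate}
  \bp(f)\le\lambda\bp(g)+(1-\lambda)\bp(h)+2\rise(f)/\alpha .
\end{equation}

\emph{Bounded variance.}
Divide $[0,1]$ into consecutive intervals $J_1,\dots,J_m$ of lengths $\mu_1,\dots,\mu_m$.
For a dyadic interval $I$ of depth $i$, that is, of length $2^{-i}$, put $\mu^I_j=2^i|I\cap J_j|$ and define $H_I$ as follows.
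\begin{itemize}
\item If $\bm\mu^I$ has support $\{j\}$, then $H_I(\bz)=z_j$.
\item If it has support $\{j,j'\}$, then $H_I$ is a gate of weight $\mu^I_j$ applied to $(z_j,z_{j'})$.
\item Otherwise, $H_I$ is a gate of weight $1/2$ applied to $(H_{I'},H_{I''})$, where $I'$ and $I''$ are the halves of $I$.
\end{itemize}
Gates at depth $i$ have height $\alpha_i=(4/3)^i$, and all shifts are independent.
The recursion stops at the latest when $2^{-i}<\min_j\mu_j$.
Let $H=H_{[0,1]}$.

Fix $\bz$, and let $\zeta_I$ be the value of the term $T$ in the gate at $I$.
Since $\bm\mu^I=(\bm\mu^{I'}+\bm\mu^{I''})/2$, we have $H(\bz)-\bm\mu^\top\bz=\sum_I|I|\,\zeta_I$, where the sum is over the gates.
Reveal the shifts in order of decreasing depth.
Each $\zeta_I$ has the same uniform law whatever the earlier shifts are, so the $\zeta_I$ are independent.
Their weighted sum is thus bounded and symmetric, with variance at most
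\[
  \sum_{i\ge0}2^i\,4^{-i}\,\frac{\alpha_i^2}{12}=\frac1{12}\sum_{i\ge0}\Bigl(\frac89\Bigr)^i=\frac34 .
\]
Along any segment with binary direction, \eqref{eq:gate} and induction from the leaves give $\bp(H_I)\le\rise(H_I)\sum_{i'\ge i}2/\alpha_{i'}$ for $I$ of depth $i$.
At the root the sum is $8$, and the rise is $\delta\bm\mu^\top\bm\chi$.
So $H$ is a $(K_0,8)$-selector for some finite $K_0>0$ depending on $\bm\mu$.
By rescaling, a $(3,\omega)$-selector exists for some finite $\omega$.

\emph{Bootstrap.}
Let $G$ be any $(3,\omega)$-selector, let $\xi$ be uniform on $[-\frac12,\frac12]$, and take $G$, $H$, and $\xi$ independent.
Put
\[
  F=\med(G-6,\ H+\xi,\ G+6).
\]
This is a selection function with $|F(\bz)-\bm\mu^\top\bz|\le9$.
Its error is an odd function of the errors of $G$ and $H+\xi$, which are independent and symmetric, so it is symmetric.

Fix a segment as in Definition~\ref{def:selector}, and let $e=\delta\bm\mu^\top\bm\chi$, the common rise of $G$ and $H$.
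We classify the breakpoints of $F$ by the value of $|H+\xi-G|$.
\begin{itemize}
\item If it is less than $6$, the point is a breakpoint of $H$.
These contribute at most $8e$ in expectation.
\item If it equals $6$, Lemma~\ref{lem:ramp}(b) with $c=\pm6$ bounds the contribution by $4e$.
\item If it exceeds $6$, the point is a breakpoint of $G$ at which the error of $H+\xi$ exceeds $3$ in absolute value.
That error has variance at most $\frac34+\frac1{12}<1$ and is independent of $G$.
Conditioning on $G$ and applying Chebyshev's inequality at each of its breakpoints bounds the contribution by $\omega e/9$.
\end{itemize}
Thus $F$ is a $(9,12+\omega/9)$-selector, and rescaling gives a $(3,36+\omega/3)$-selector.
The iterates of $\omega\mapsto36+\omega/3$ converge to $54$, so finitely many repetitions give a $(3,60)$-selector.
\end{proofof}

\subsection{Proximity}

\begin{proofof}{Theorem~\ref{thm:proximity}}
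Write $(\bar\bx,\bar\bt)=\sum_{j=1}^m\mu_j(\bx^j,\bt^j)$ with points of $\cS$ and positive weights.
Put $\bz_v=(\theta^j_v)_j$ and $\bm\chi_a=(x^j_a)_j$.
Then
\begin{equation}\label{eq:vector}
  \bm\mu^\top\bz_v=\bar\theta_v,\qquad \bm\mu^\top\bm\chi_a=\bar x_a,\qquad
  \bz_u\le\bz_v+d_a\bm\chi_a+\ell_a\bm1\quad\text{for }a=(u,v).
\end{equation}
Let $K=180\Delta/\eps$, take a $(K,\eps/\Delta)$-selector $F$ for $\bm\mu$, and set $\Theta_v=F(\bz_v)-F(\bz_t)$.
Definition~\ref{def:selector}(a) gives $\E\Theta_v=\bar\theta_v$ and $|\Theta_v-\bar\theta_v|\le2K$.

For $a=(u,v)$, let $g(s)=F(\bz_v+s\bm\chi_a)$, and let $X_a$ be the indicator of $g(d_a)\ne g(0)$.
By~\eqref{eq:vector} and the properties of selection functions,
\[
  F(\bz_u)\le g(d_a)+\ell_a\le F(\bz_v)+d_aX_a+\ell_a ,
\]
so $(\bm X,\bm\Theta)\in\cS$.
If $d_a=0$, then $X_a=0$.
Otherwise $g$ is a ramp on $[0,d_a]$ with rise $d_a\bar x_a$, and Lemma~\ref{lem:ramp}(a) gives $\E X_a\le\bar x_a+(\eps/\Delta)d_a\bar x_a\le(1+\eps)\bar x_a$.
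\end{proofof}

\subsection{Joining the local solutions}

Let $I$ be a finite ordered set, let $\bm p\in\R^I$, and let $\bm b\in\R_+^I$ have a zero entry.
Start from any number $f$ and, for each $k\in I$ in order, replace $f$ by $\med(p_k-b_k,\,f,\,p_k+b_k)$.
A step with $b_k=0$ sets $f=p_k$, so the final value does not depend on the initial one.
Denote it by $\Phi_{\bm b}(\bm p)$.

\begin{lemma}\label{lem:clamp}
\begin{enumerate}[label=(\alph*)]
\item $\Phi_{\bm b}$ is an odd selection function, and its value is always one of the numbers $p_k\pm b_k$.
\item If $\bm b'\in\R_+^I$ also has a zero entry, then $|\Phi_{\bm b}(\bm p)-\Phi_{\bm b'}(\bm p)|\le\|\bm b-\bm b'\|_\infty$.
\item If all $p_k$ lie in an interval of length $2K>0$, then so does $\Phi_{\bm b}(\bm p)$, and deleting indices with $b_k\ge2K$ does not change it.
\end{enumerate}
\end{lemma}

\begin{proof}
The median is continuous and odd and returns one of its arguments, which gives~(a).
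It is $1$-Lipschitz in the maximum norm, so~(b) follows by induction from a common initial value.
For~(c), start inside the interval.
Each step leaves $f$ between its old value and $p_k$, and a step with $b_k\ge2K$ does not move it.
\qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:locality}}
Put
\[
  \eta=\eps/2,\qquad K=750\Delta/\eta,\qquad \rho=3K/\eta,
\]
so that $4\gamma\rho=C\gamma\Delta/\eps^2\le R$.
We construct a random binary vector $\bm X$ and bounded random potentials $\bm\Theta$ such that $\E\bm X\le(1+\eta)\bar\bx$, $\E\bm\Theta=\bar\bt$, and
\begin{equation}\label{eq:goal}
  \Theta_u-\Theta_v\le(1+\eta)\ell_a+d_aX_a\qquad\text{for all }a=(u,v).
\end{equation}

\emph{Clusters.}
Draw independent partitions $\Pi_1,\Pi_2,\dots$ as in the definition of $\gamma$, for the radius $4\rho$.
All their parts have diameter at most $R$.
Let $j(v)$ be the first index for which $N(v,2\rho)$ lies within one part; it is almost surely finite.
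The \emph{core} of a part $U\in\Pi_j$ is $\{v\in U:j(v)=j\}$.
List the parts with nonempty cores as $U_1,U_2,\dots$, with cores $W_1,W_2,\dots$.
The cores partition $\V$, and $U_k$ contains every node within distance $2\rho$ of $W_k$.

Let $M(v)$ be the number of $k$ with $\dist(v,W_k)\le2\rho$.
Let $J(v)$ be the first index for which $N(v,4\rho)$ lies within one part.
Every $v'\in N(v,2\rho)$ has $j(v')\le J(v)$.
Hence each $U_k$ counted by $M(v)$ is the part containing $v$ in one of the first $J(v)$ partitions, and $M(v)\le J(v)$.
As $J(v)$ is geometric with success probability at least $1/2$,
\begin{equation}\label{eq:moments}
  \E M(v)\le2,\qquad\E M(v)^2\le6 .
\end{equation}
We condition on the partitions until~\eqref{eq:moments} is used.

\emph{Potentials.}
The restriction of $(\bar\bx,\bar\bt)$ to $U_k$ lies in $\conv(\cS_{U_k})$.
A convex decomposition gives $\bm\mu^k$, $\bz^k_v$, and $\bm\chi^k_a$ satisfying~\eqref{eq:vector} for $v\in U_k$ and $a\in\A[U_k]$.
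Let $F_k$ be the sum of a $(K/2,360/K)$-selector for $\bm\mu^k$ and a shift $\xi_k$ uniform on $[-K/2,K/2]$.
All selectors and shifts are independent.
Each $F_k$ is a $(K,360/K)$-selector.
Put
\[
  p_k(v)=F_k(\bz^k_v)\quad(v\in U_k),\qquad b_k(v)=\eta\dist(v,W_k).
\]
Let $I(v)=\{k:\dist(v,W_k)\le\rho\}$, and define
\[
  \Theta_v=\Phi_{\bm b(v)}(\bm p(v))\qquad\text{with index set }I(v).
\]
The core containing $v$ supplies a zero entry of $\bm b(v)$.
The errors $p_k(v)-\bar\theta_v$ are independent, symmetric, and at most $K$ in absolute value.
Since $\Phi_{\bm b(v)}$ is odd and commutes with adding constants, $\E\Theta_v=\bar\theta_v$.
Lemma~\ref{lem:clamp}(c) gives $|\Theta_v-\bar\theta_v|\le K$.
It also shows that $\Theta_v$ is unchanged if we add to $I(v)$ further indices $k$ with $v\in U_k$, because these have $b_k(v)>\eta\rho\ge2K$.

\emph{Feasibility.}
Fix $a=(u,v)$.
If $\ell_a>\rho$, set $X_a=0$.
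Then~\eqref{eq:goal} holds, since $(\bar\bx,\bar\bt)\in\cP$ gives
\[
  \Theta_u-\Theta_v\le\ell_a+\Delta+2K\le\ell_a+\eta\rho .
\]
Now let $\ell_a\le\rho$, and put $I=I(u)\cup I(v)$.
For $k\in I$, both $u$ and $v$ are within $2\rho$ of $W_k$.
Thus $a\in\A[U_k]$, we have $|I|\le M(v)$, and both $\Theta_u$ and $\Theta_v$ can be computed with index set $I$.
For $s\in[0,d_a]$, define
\[
  g_k(s)=F_k(\bz^k_v+s\bm\chi^k_a),\qquad g(s)=\Phi_{\bm b(v)}\bigl((g_k(s))_{k\in I}\bigr).
\]
These are ramps, and $g(0)=\Theta_v$.
Let $X_a$ be the indicator of $g(d_a)\ne g(0)$.
By~\eqref{eq:vector}, $p_k(u)\le g_k(d_a)+\ell_a$.
Moreover, $|b_k(u)-b_k(v)|\le\eta\ell_a$.
Lemma~\ref{lem:clamp}(a,b) now gives
\[
  \Theta_u\le\Phi_{\bm b(v)}(\bm p(u))+\eta\ell_a\le g(d_a)+(1+\eta)\ell_a\le\Theta_v+d_aX_a+(1+\eta)\ell_a ,
\]
which is~\eqref{eq:goal}.

\emph{Expected leader decision.}
We may assume $\ell_a\le\rho$ and $d_a>0$, since otherwise $X_a=0$.
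For fixed $s$, the variables $g_k(s)$ are independent and symmetric about the same number $\bar\theta_v+s\bar x_a$.
Hence $g(s)$ is also symmetric about it, and $\rise(g)=d_a\bar x_a$.

At every $s$, the ramp $g$ equals one of the functions $g_k\pm b_k(v)$.
Suppose that no two of these with different indices agree at $s_0$.
By continuity, $g$ then differs from a single $g_k$ by a constant near $s_0$.
So each breakpoint of $g$ is either a breakpoint of some $g_k$ or a solution of one of the four equations $g_k\pm b_k(v)=g_{k'}\pm b_{k'}(v)$ for a pair $k\ne k'$.
By Lemma~\ref{lem:ramp}(b), applied with the shift $\xi_k$, each equation has at most $2d_a\bar x_a/K$ solutions in expectation.
Therefore
\[
  \bp(g)\le\Bigl(360|I|+8\binom{|I|}2\Bigr)\frac{d_a\bar x_a}K\le\bigl(360M(v)+4M(v)^2\bigr)\frac{\Delta\bar x_a}K .
\]
Apply Lemma~\ref{lem:ramp}(a) and average over the partitions using~\eqref{eq:moments}.
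This gives $\E X_a\le(1+744\Delta/K)\bar x_a\le(1+\eta)\bar x_a$.

\emph{Conclusion.}
By~\eqref{eq:goal}, the point $\bigl(\bm X,(\bm\Theta-\Theta_t\bm1)/(1+\eta)\bigr)$ lies in $\cS$.
Its mean $(\E\bm X,\bar\bt/(1+\eta))$ lies in $\conv(\cS)$.
Since $(\bm0,\bm0)\in\cS$, we may multiply this mean by $(1-\eps)(1+\eta)\le1/(1+\eta)$.
We obtain $(\bx',(1-\eps)\bar\bt)\in\conv(\cS)$ with $\bx'\le\bar\bx$.
Finally, changing a leader variable from zero to one preserves membership in $\cS$.
Doing so with suitable probabilities in a convex decomposition raises $\bx'$ to $\bar\bx$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:cuts}}
For~(a), evaluate the inequality at $(\bx,(1-\eps)\bt)\in\conv(\cS)$.
For~(b), take a random point $(\bm X,\bm\Theta)$ of $\cS$ with mean $(\bar\bx,(1-\eps)\bar\bt)$.
As in the proof of~\cite[Theorem~1]{PCY}, draw an independent path $\bm Y$ with mean $\bar{\bm y}$.
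Then $\E[\bm q(\bm X)^\top\bm Y]=\bm q(\bar\bx)^\top\bar{\bm y}\le\bar\theta_r$, while $\E\phi(\bm X)\ge\E\Theta_r=(1-\eps)\bar\theta_r$.
\end{proofof}

\subsection{Lower bounds on the diameter}

\begin{proofof}{Proposition~\ref{prop:lower}}
To show that a point of $\cP$ restricts to a point of $\conv(\cS_U)$, it suffices to decompose it on the arcs that lie on undirected cycles of $(U,\A[U])$.
Indeed, the potential difference across any other arc $a$ can be set freely by shifting one side.
We may thus draw a binary $X_a$ with mean $\bar x_a$ and give that arc the difference $\bar\theta_u-\bar\theta_v+d_a(X_a-\bar x_a)$.

(a) By scaling, assume $\Delta=4$ and $R\ge4$.
Take Example~\ref{eg:strip} with an odd $n$ satisfying $4R<n\le6R$.
Both $r$ and $t$ are at distance at least $n$ from the strip.
Every cycle within a set of diameter at most $R$ therefore consists of strip arcs, and~\eqref{eq:phases} shows that $(\bar\bx,\bar\bt)\in\cL_R$.

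Let $(\bm X,\bm\Theta)$ be a random point of $\cS$ with $\E\bm X=\bar\bx$ and $\E\Theta_r=\hat\phi(\bar\bx)$.
Put $\bm Z=\bm\Theta-\bar\bt$ and $G=-\E Z_r$.
Let $s_a=q_a(\bm X)-\Theta_u+\Theta_v\ge0$ be the slack of $a=(u,v)$, and let $\Sigma$ be the total slack on the strip.
All arcs are tight at $(\bar\bx,\bar\bt)$, so the expected slack of every $r\leadsto t$ path is $G$.
The short arcs, the long arcs between even nodes, and the long arcs between odd nodes each lie on one such path.
Hence $\E\Sigma\le3G$.

If $\bm X$ differs on two consecutive short arcs, their costs add up to $4$, while the long arc spanning them costs $2$ or $6$.
The three slacks of this triangle then add up to at least $2$.
Each arc lies in at most two such triangles, so there are at most $\Sigma$ of these switches.
Consequently, $\bm X$ is constant on a run of $m\ge n/(\Sigma+1)$ consecutive short arcs.

On a short arc $a=(v_i,v_{i+1})$, we have $Z_{v_{i+1}}-Z_{v_i}=1-2X_a+s_a$.
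Let $\tau\in\{-1,1\}$ be the value of $1-2X_a$ on the run.
Any nodes $v_i,v_j$ of the run satisfy $Z_{v_j}-Z_{v_i}\ge\tau(j-i)-\Sigma$.
Among its first two and last two nodes, we can choose $i$ even and $j$ odd with $\tau(j-i)\ge m-2$.
The added paths give $Z_r\le Z_{v_i}$ and $Z_{v_j}\le0$, so
\[
  -Z_r\ge Z_{v_j}-Z_{v_i}\ge\frac n{\Sigma+1}-2-\Sigma .
\]
By Jensen's inequality, $G\ge n/(3G+1)-2-3G$.
Thus $n\le(4G+2)^2$, and $G\ge\sqrt n/8$ because $n>16$.
The relative gap is
\[
  \frac G{4n}\ge\frac1{32\sqrt{6R}}\ge\frac1{160}\sqrt{\frac4R}.
\]

(b) For arbitrarily large $N$, there is a $24$-regular graph $H$ with $N$ vertices and girth $n=\Omega(\log N)$~\cite{ES}.
Orient it so that all in-degrees and out-degrees are $12$, and draw $\ell_e\in\{1,2\}$ uniformly and independently for its $12N$ edges.
Given two maps $\sigma,\sigma'$ from its vertices to $\{0,1\}$, call $e=(u,v)$ \emph{odd} if $\ell_e-\sigma(u)+\sigma'(v)$ is odd.
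By Hoeffding's inequality, fewer than $3N$ edges are odd with probability at most $\exp(-3N/2)<4^{-N}$.
We can therefore fix the $\ell_e$ so that every pair $(\sigma,\sigma')$ has at least $3N$ odd edges.

The network has nodes $(v,i)$ for $0\le i\le n$.
For each $e=(u,v)$ and $1\le i\le n$, it has an arc from $(u,i-1)$ to $(v,i)$ with base cost $\ell_e$ and delay $2$.
Join $r$ to each $(v,0)$, and each $(v,n)$ to $t$, by a separate path of $n$ unit-cost arcs without delays.
Choose $\bar\bx$ so that every arc between layers costs $5/2$.
The distances to $t$ then give potentials $\bar\bt$ with all arcs tight and $\bar\theta_r=9n/2$.

An undirected cycle avoiding $r$ and $t$ projects to a closed walk in $H$ without backtracking, so it has at least $n$ arcs.
Cycles through $r$ or $t$ have at least $2n$ arcs.
For $R<(n-1)/2$, every set of diameter at most $R$ thus induces a forest, and $(\bar\bx,\bar\bt)\in\cL_R$.
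Since $|\V|=O(nN)$, we may take $R=\Omega(\log|\V|)$.

For binary $\bx$, the distances to $t$ are integers.
Taking their parities on two consecutive layers as $\sigma$ and $\sigma'$ shows that at least a quarter of the arcs between these layers have slack at least one.
Let $\bm f$ be the unit $r$--$t$ flow with value $1/(12N)$ on each arc between layers.
Weighting the slacks by $\bm f$ gives $\phi(\bx)\le\bm f^\top\bm q(\bx)-n/4$.
This bound is affine in $\bx$, so $\hat\phi(\bar\bx)\le9n/2-n/4=\frac{17}{18}\bar\theta_r$.
\end{proofof}

\subsection{Budget constraints}

From now on, $\theta_v(\bx)$ denotes the distance from $v$ to $t$ under the costs $\bm q(\bx)$.

\begin{proofof}{Lemma~\ref{lem:trim}}
Let $L=\phi(\bx)$ and $\theta_v=\min\{L,\theta_v(\bx)\}$.
Then $(\bx,\bt)\in\cS$ and $\theta_r=L$.
Divide $[0,L]$ into $k$ intervals of equal length, and group the arcs by the interval containing the potential of their head.
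One group, say that of $[s,s+L/k]$, accounts for at least a fraction $1/k$ of $\bm w^\top\bx$.
Obtain $\bx'$ by setting its variables to zero.

Let $\psi(\tau)$ be the measure of $[0,\tau]\setminus[s,s+L/k+\Delta]$.
This function is nondecreasing and $1$-Lipschitz, so the potentials $\psi(\theta_v)$ satisfy the inequalities of all arcs outside the group.
For an arc $a=(u,v)$ in the group, $\psi$ is constant on $[\theta_v,\theta_v+\Delta]$, whence
$\psi(\theta_u)\le\psi(\theta_v+\Delta+\ell_a)\le\psi(\theta_v)+\ell_a$.
It follows that $\phi(\bx')\ge\psi(L)\ge L-L/k-\Delta$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:gap}}
The upper bound follows from $\cS\subseteq\cL_R$.
Let $(\bar\bx,\bar\bt)\in\cL_R$ satisfy $\bm w^\top\bar\bx\le B$.
Apply Theorem~\ref{thm:locality} and then Theorem~\ref{thm:proximity}, both with $\eps=1/k$, and choose an outcome of at most average weight.
This gives $(\bx^*,\bt^*)\in\cS$ with
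\begin{equation}\label{eq:witness}
  \bm w^\top\bx^*\le(1+1/k)B,\qquad\|\bt^*-(1-1/k)\bar\bt\|_\infty\le360k\Delta .
\end{equation}
Lemma~\ref{lem:trim} turns $\bx^*$ into a solution of weight at most $B$ and value at least $(1-1/k)^2\bar\theta_r-360k\Delta-\Delta$.
Taking $\bar\theta_r=z_R$ proves the claim.
\end{proofof}

\subsection{Algorithms and hardness on planar networks}

We use two standard facts.
A planar graph in which every node is within $h$ edges of a fixed node has treewidth $O(h)$~\cite{RS}.
So does the subgraph induced by $h$ consecutive breadth-first levels of a planar graph, as one sees by contracting the earlier levels.
Such decompositions can be found in polynomial time.

\begin{proofof}{Theorem~\ref{thm:planar}}
Let $k=\lceil8/\eps\rceil$.
Scale the costs so that $\min_a\ell_a=k$, and round both $\ell_a$ and $\ell_a+d_a$ up to integers.
The rounding multiplies each $\phi(\bx)$, and hence $\hat\phi$, by a factor between $1$ and $1+1/k$.
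We work with the rounded instance, in which $\ell_a\ge k$ and $d_a\le\Delta:=\kappa k$.
Let $R=C\gamma\Delta k^2$, with the constant $\gamma$ of planar graphs.

\emph{The formulation.}
For binary $\bx$, the integer $\theta_v(\bx)$ lies in $\theta_v(\bm0)+\{0,1,\dots,|\V|\Delta\}$.
For each ball $U=N(v,R)$, let $\cS'_U$ be the finite set of points of $\cS_U$ whose potentials lie in these ranges.
Let $\mathcal Q$ consist of the points of $\cP$ whose restriction to each such ball $U$ lies in $\conv(\cS'_U)$.
Every set of diameter at most $R$ is contained in one of the balls, so
\begin{equation}\label{eq:sandwich}
  \{(\bx,\bt(\bx)):\bx\in\{0,1\}^{\A}\}\subseteq\mathcal Q\subseteq\cL_R .
\end{equation}

Each node of a ball is joined to the center by at most $R/k$ arcs inside the ball.
The ball therefore has a tree decomposition of width $O(\kappa k^2)$.
For each arc $a=(u,v)$ of the ball, attach a leaf bag containing $\theta_u$, $\theta_v$, and $x_a$, whose assignments must satisfy the inequality of $a$.
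Introduce a probability distribution on the assignments of each bag, require adjacent bags to have equal marginals on their intersection, and let $(\bx,\bt)$ be the vector of means.
Sampling along the tree extends these distributions to one on $\cS'_U$, so the system projects onto $\conv(\cS'_U)$; see~\cite{KK}.
This describes $\mathcal Q$ with $|\A|\,(|\V|\Delta)^{O(\kappa k^2)}$ variables and constraints.

\emph{Part (a).}
The function $\psi(\bx)=\max\{\theta_r:(\bx,\bt)\in\mathcal Q\}$ satisfies $\hat\phi\le\psi\le\hat\phi/(1-1/k)$ on $[0,1]^{\A}$, by~\eqref{eq:sandwich} and Corollary~\ref{cor:cuts}(a).
An optimal dual solution of the linear program at $\bar\bx$ gives an affine function that bounds $\psi$ from above and equals it at $\bar\bx$.
It defines a root cut, which remains valid for the costs before rounding.
The total factor lost is $(1+1/k)/(1-1/k)\le1+\eps$.

\emph{Part (b), short paths.}
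Let $K=360k\Delta+1$, and suppose first that $\phi(\bm0)<kK$.
Since $d_a\le\kappa\ell_a$, every $\phi(\bx)$ is less than the constant $L_0=(1+\kappa)kK$.
Nodes more than $L_0/k$ undirected edges away from $r$ never lie on a shortest path and can be deleted.
The remaining graph has bounded treewidth.
For each integer $L\le L_0$, we have $\phi(\bx)\ge L$ exactly when there are feasible potentials in $\{0,\dots,L\}$ with $\theta_r=L$ and $\theta_t=0$.
Dynamic programming finds the lightest such $\bx$ for each $L$, which solves the rounded instance exactly.

\emph{Part (b), long paths.}
Now suppose $\phi(\bm0)\ge kK$.
Maximize $\theta_r$ over $\mathcal Q$ subject to $\bm w^\top\bx\le B$, obtaining $(\bar\bx,\bar\bt)$ with $\bar\theta_r\ge\OPT$.
Put $\tilde\bt=(1-1/k)\bar\bt$.
Take a point as in~\eqref{eq:witness} and round its potentials down, which preserves feasibility because the costs are integers.
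Thus there exists $(\bx^*,\bt^*)\in\cS$ with integer potentials, $\bm w^\top\bx^*\le(1+1/k)B$, and $\|\bt^*-\tilde\bt\|_\infty\le K$.
The algorithm does not need to know this point.

Compute breadth-first levels in the underlying undirected graph, and let $h=2K+1$.
Divide $\mathbb Z$ into blocks of $2hk$ consecutive integers, trying all $2hk$ shifts.
Let $e_i(v)$ be the distance from the level of $v$ to block $i$, and let $U_i=\{v:e_i(v)\le h\}$.
Each $U_i$ induces a graph of bounded treewidth.
By dynamic programming, find a point $(\bx^i,\bt^i)\in\cS_{U_i}$ of minimum weight among those with integer potentials within $K$ of $\tilde\bt$.
Extend each $\bx^i$ by zeros, and set
\[
  x_a=\max_ix^i_a,\qquad\theta_v=\max_{i:\,v\in U_i}\bigl(\theta^i_v-e_i(v)\bigr).
\]

Every node has $e_i(v)=0$ for some $i$, so $|\theta_v-\tilde\theta_v|\le K$.
Consider $a=(u,v)$, and let $i$ attain the maximum at $u$.
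Then $e_i(u)=\theta^i_u-\theta_u\le2K$, so $e_i(v)\le h$ and $a\in\A[U_i]$.
Hence
\[
  \theta_u-\theta_v\le\theta^i_u-\theta^i_v+1\le q_a(\bx)+1\le(1+1/k)\,q_a(\bx).
\]
Summing along a shortest path gives
\[
  \phi(\bx)\ge\frac{\tilde\theta_r-2K}{1+1/k}\ge(1-1/k)^2\,\OPT-2K .
\]

The restriction of $(\bx^*,\bt^*)$ is a candidate on each $U_i$.
Averaged over the shifts, a node lies in $(2hk+2h)/(2hk)=1+1/k$ of the sets $U_i$.
The shift with the lightest $\bx$ therefore has $\bm w^\top\bx\le(1+1/k)\bm w^\top\bx^*\le(1+1/k)^2B$.
Two applications of Lemma~\ref{lem:trim} give a solution of weight at most $B$ and value at least
\[
  (1-1/k)^4\,\OPT-2K-2\Delta\ge(1-4/k)\OPT-3K\ge(1-7/k)\OPT,
\]
where the last step uses $\OPT\ge\phi(\bm0)\ge kK$.
Undoing the rounding leaves a factor of at least $1-8/k\ge1-\eps$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:hard}}
Deciding whether a planar graph is $3$-colorable is NP-complete~\cite{GJS}.
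Blocks can be colored separately, so we may assume that the graph is $2$-connected.
Number its vertices $0,\dots,N$ so that $0$ and $N$ are adjacent and every other vertex has both a lower and a higher neighbor~\cite{EvT}.
Let $r=N$ and $t=0$.
Replace each edge $ij$ with $m=i-j>0$ by a directed path of $3m+1$ unit-cost arcs from $i$ to $j$.
One of these arcs has delay $1$ and the others have delay $3$.
The possible costs of this path are exactly the integers in $[3m+1,12m+2]$ that are not divisible by $3$.
The network is planar and acyclic, and each arc lies on an $r\leadsto t$ path.

Choose one such path for each arc, and let $\bm f$ be the sum of their incidence vectors.
Put
\[
  L=6N+1,\qquad w_a=f_ad_a,\qquad B=|\A|L-\textstyle\sum_af_a .
\]
Every $r\leadsto t$ path has at most $4N$ arcs, so $B>0$, and all numbers are polynomially bounded.
The budget constraint says that the chosen paths have average cost at most $L$.
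We claim that $\OPT\ge L$ if and only if the graph is $3$-colorable.

Given a proper coloring $\sigma$ with values in $\{0,1,2\}$, permute the colors so that $\sigma(0)=0$ and $\sigma(N)=1$, and put $\theta_i=6i+\sigma(i)$.
For an edge $ij$ as above, $\theta_i-\theta_j$ lies in $[6m-2,6m+2]$ and is not divisible by $3$, so it is a possible cost of the corresponding path.
With these costs, every $r\leadsto t$ path costs exactly $L$, and the budget is met.

Conversely, let $\bx$ meet the budget with $\phi(\bx)\ge L$.
Then every chosen path costs exactly $L=\phi(\bx)$, so every arc lies on a shortest path.
For each edge $ij$, the difference $\theta_i(\bx)-\theta_j(\bx)$ thus equals the cost of its path and is not divisible by $3$.
The residues of $\theta_i(\bx)$ modulo $3$ form a proper coloring.
\end{proofof}

\end{document}
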